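# A Short Proof of the ⌈n/2⌉-Approximation for the Metric Asymmetric Bottleneck TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of LaRusic's approximation theorem for the *asymmetric bottleneck traveling salesman problem*. The theorem concerns complete directed graphs on $n\ge 3$ vertices with nonnegative costs. It guarantees the ratio $\lceil n/2\rceil$ under the triangle inequality, and an explicit ratio under the $\tau$-triangle inequality for every $\tau\ge\frac12$.

The original proof uses Ghouila-Houri's theorem and an $O(n^4)$ algorithm of Bondy and Thomassen. We replace both with a single insertion step, justified by the pigeonhole principle. The same argument gives an $O(n^2)$ implementation of the approximation algorithm.

## 1 Introduction

The carsick salesman of LaRusic's thesis [9] judges a tour by its longest leg. One-way roads make his planning difficult, since a city that is easy to reach may take a long time to return from. Here he plans his tour one side trip at a time. Each side trip leaves the cities already on his itinerary, passes through some new ones, and comes back. We will see that the itinerary always has a place where the whole side trip fits.

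### 1.1 Problem Definition

Let $G=(V,E)$ be the complete directed graph on $n$ vertices, with cost matrix $C=(c_{ij})$. For a subgraph $F$ of $G$, write $z(F)$ for the largest cost of an arc of $F$. With $\Pi(G)$ denoting the set of directed Hamiltonian cycles of $G$, the *asymmetric bottleneck traveling salesman problem* (asymmetric BTSP) is to

$$
\begin{aligned}
&\text{minimize } z(H)\\
&\text{subject to } H\in\Pi(G).
\end{aligned}
\tag{1.1}
$$

We denote the optimal value by $z^*$, and call a tour $H$ *$\epsilon$-approximate* if $z(H)\le\epsilon z^*$.

### 1.2 Assumptions

Costs are nonnegative and, for some $\tau\ge\frac12$, satisfy the *$\tau$-triangle inequality*

$$
c_{ij}\le\tau(c_{ik}+c_{kj})\quad\text{for all distinct } i,j,k\in V.
\tag{1.2}
$$

The metric case is $\tau=1$. We take $n\ge3$, since an instance on two vertices has only one tour. Paths and cycles are directed and simple. In running times, a comparison of two costs counts as one step.

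### 1.3 Previous Work

For symmetric metric costs, Parker and Rardin obtained a 2-approximation by finding a tour in the square of a bottleneck biconnected spanning subgraph [12]. Kabadi and Punnen extended the analysis to general $\tau$ and to higher powers of graphs [8].

In 2010, LaRusic carried this approach over to asymmetric costs [9, Theorem 13]; see also LaRusic and Punnen [10]. His algorithm finds a tour in the $\lceil n/2\rceil$-th power of a bottleneck strongly connected spanning subgraph. The difficulty is to show that this tour exists and can be found efficiently. The proof in [9] does so with three results:

- a degree bound for the power, for which it cites Schaar and Wojda [14];
- Ghouila-Houri's theorem that a digraph with all in-degrees and out-degrees at least $n/2$ is Hamiltonian [7]; and
- an $O(n^4)$ algorithm from Bondy and Thomassen's proof of Meyniel's more general theorem [4].

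Every proof known to us that this power is Hamiltonian passes through Ghouila-Houri's theorem or a generalization of it. Further work on Hamiltonian powers of digraphs is due to Marczyk [11] and to Colón and Urschel [6].

Much better ratios are now known for large metric instances. An, Kleinberg and Shmoys obtain $O(\log n/\log\log n)$ by linear programming and thin trees [2], and a simple $4\log_2 n$-approximation has been announced [1]. These guarantees concern different algorithms and do not establish the theorem considered here.

### 1.4 Contributions of this Paper

We prove LaRusic's theorem in full, without using any sufficient condition for Hamiltonicity. The tour is grown by adding *ears*, so the visited vertices always induce a strongly connected subgraph. As a result, more than half of the positions on the current cycle suit the start of the next ear, and more than half suit its end. Some position therefore suits both.

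The ingredients are classical. Ear decompositions, and the insertion of a path into a cycle by counting neighbours, are both treated in the book of Bang-Jensen and Gutin [3]. Counting vertices along a path is the usual way to bound degrees in a power. Our contribution is to make this count inside the visited set at each stage of an ear decomposition. Direct insertion then always succeeds, and no argument about longest cycles is needed.

Section 2 contains this argument. Section 3 completes the proof with two routine steps, included to keep the paper self-contained. They are the two-tree bound of Carpaneto, Martello and Toth [5], computed by Prim's rule [13], and the cost estimate of Kabadi and Punnen [8].

## 2 Hamiltonian Cycles by Ear Insertion

Let $S$ be a strongly connected digraph on $V$ with $m$ arcs. We write $S[U]$ for the subgraph induced by $U\subseteq V$.

**Definition 1.** The *power* $S^t$ has vertex set $V$. It has an arc $(u,v)$ whenever $u\ne v$ and $S$ contains a path from $u$ to $v$ with at most $t$ arcs.

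**Definition 2.** An *ear* of $U$ is a walk $a,p_1,\dots,p_k,b$ in $S$, with $k\ge1$, such that $p_1,\dots,p_k$ are distinct vertices outside $U$ and $a,b\in U$. We allow $a=b$.

Every nonempty proper subset $U$ of $V$ has an ear. To find one, take an arc $(a,p_1)$ leaving $U$, and follow a path from $p_1$ to $a$ until it first enters $U$.

Algorithm 2.1 inserts one ear at a time into a cycle $H$. We write $x^+$ for the successor of $x$ on $H$, and regard a single vertex $r$ as a cycle with no arcs and with $r^+=r$.

> **Algorithm 2.1: EarInsertion$(S)$**
>
> **Input:** A strongly connected digraph $S$ on $V$.
> **Output:** A Hamiltonian cycle of $S^t$, where $t=\lceil n/2\rceil$.
>
> 1. Compute $S^t$, and let $H$ consist of one vertex.
> 2. While the vertex set $U$ of $H$ is not $V$:
>    - (a) Find an ear $a,p_1,\dots,p_k,b$ of $U$.
>    - (b) Find $x\in U$ such that $(x,p_1)$ and $(p_k,x^+)$ are arcs of $S^t$.
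>    - (c) Insert $p_1,\dots,p_k$ between $x$ and $x^+$.
> 3. Return $H$.

**Theorem 1.** *Let $S$ be a strongly connected digraph with $n\ge2$ vertices and $m$ arcs, and let $t=\lceil n/2\rceil$. Algorithm 2.1 returns a Hamiltonian cycle of $S^t$ in $O(nm)$ time.*

*Proof.* We show that the algorithm maintains two properties: $H$ is a cycle of $S^t$, and $S[U]$ is strongly connected. Both hold at the start. Suppose they hold with $U\ne V$. For the ear chosen in step (a), put

$$
A=\{x\in U:(x,p_1)\in S^t\},\qquad B=\{y\in U:(p_k,y)\in S^t\}.
$$

We claim that $|A|>|U|/2$. This is clear if $A=U$. Otherwise, take a path in $S[U]$ from a vertex of $U\setminus A$ to $a$. Since $(a,p_1)$ is an arc of $S$, this path has at least $t$ arcs, and its last $t$ vertices lie in $A$. Hence

$$
|A|\ge t\ge n/2>|U|/2 .
$$

In the same way $|B|>|U|/2$: either $B=U$, or $B$ contains the first $t$ vertices of a path in $S[U]$ from $b$ to a vertex of $U\setminus B$.

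Thus $\{x^+:x\in A\}$ and $B$ each contain more than half of $U$, so they intersect. This gives the vertex $x$ required in step (b). After step (c), $H$ is again a cycle of $S^t$. The enlarged $S[U]$ is strongly connected, because each $p_i$ is reached from $a$ and reaches $b$ along the ear. As $U$ grows in every iteration, $H$ is Hamiltonian after at most $n-1$ iterations.

For the running time, note that $m\ge n$. A breadth-first search from each vertex gives the adjacency matrix of $S^t$ in $O(nm)$ time. Each iteration then takes $O(m)$ time to find an ear and $O(n)$ time to scan and update $H$. □

The exponent is known to be best possible [14]. For $n\ge3$, take a path $q_1,\dots,q_{t-1}$ and $n-t+1$ further vertices $w$, each with arcs $(q_{t-1},w)$ and $(w,q_1)$. These further vertices form a strict majority, so two of them are consecutive in any tour. A path from one to the other needs $t$ arcs.

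## 3 The Approximation Algorithm

A strongly connected spanning subgraph $S$ of $G$ is called *bottleneck* if it minimizes $z(S)$ among all such subgraphs. LaRusic's algorithm [9, Algorithm 3.3] is as follows.

> **Algorithm 3.1: Approx-BTSP$(G,C)$**
>
> **Input:** A complete digraph $G$ with cost matrix $C$.
> **Output:** A tour of $G$.
>
> 1. Find a bottleneck strongly connected spanning subgraph $S$.
> 2. Return any Hamiltonian cycle $H$ of $S^t$, where $t=\lceil n/2\rceil$.

The following is Theorem 13 of [9], with its polynomial running time sharpened to $O(n^2)$.

**Theorem 2.** *Let $n\ge3$ and $t=\lceil n/2\rceil$, and suppose the costs are nonnegative and satisfy (1.2) for some $\tau\ge\frac12$. Algorithm 3.1 can be implemented in $O(n^2)$ time. For every choice of $S$, step 2 can be carried out in $O(n^3)$ time, and every possible output $H$ is $\epsilon$-approximate, where*

$$
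\epsilon=
\begin{cases}
t&\text{if }\tau=1,\\[3pt]
\dfrac{\tau}{\tau-1}\,(2\tau^{t-1}-\tau^{t-2}-1)&\text{if }\tau>1,\\[8pt]
\dfrac{\tau}{\tau-1}\,(\tau^{t-1}+\tau-2)&\text{if }\tau<1.
\end{cases}
\tag{3.1}
$$

*Proof.* For any choice of $S$, Theorem 1 carries out step 2 in $O(nm)=O(n^3)$ time.

*Performance ratio.* An optimal tour is strongly connected and spanning, so $z(S)\le z^*$. For $k\ge1$, define

$$
f(k)=1+(2\tau-1)\sum_{i=0}^{k-2}\tau^i .
$$

Then $f(1)=1$ and $f(k+1)=\tau(f(k)+1)$. Also, $f$ is nondecreasing because $\tau\ge\frac12$.

If $v_0,\dots,v_k$ is a path in $S$, then $c_{v_0v_k}\le f(k)z^*$. This holds for $k=1$, and (1.2) gives the inductive step:

$$
c_{v_0v_{k+1}}\le\tau\,(c_{v_0v_k}+c_{v_kv_{k+1}})\le\tau\,(f(k)+1)\,z^*=f(k+1)\,z^* .
$$

Every arc of $S^t$, and hence of $H$, therefore costs at most $f(t)z^*$.

If $\tau=1$, then $f(t)=t$. Otherwise, summing the geometric series gives

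$$
f(t)=\frac{\tau}{\tau-1}\,(2\tau^{t-1}-\tau^{t-2}-1).
$$

For $\tau>1$ this equals $\epsilon$. For $\tau<1$ we have $\epsilon-f(t)=\tau(1-\tau^{t-2})\ge0$, since $t\ge2$. In all cases $z(H)\le\epsilon z^*$.

*Running time.* To carry out step 1, fix a vertex $r$ and start with $R=\{r\}$. Until $R=V$, select a cheapest arc leaving $R$ and add its head to $R$. This builds a spanning tree directed away from $r$. It takes $O(n^2)$ time if we store, for each vertex outside $R$, its cheapest arc from $R$. In the same way, using arcs entering $R$, build a spanning tree directed towards $r$.

The union $S$ of the two trees is strongly connected. Any strongly connected spanning subgraph $F$ has an arc leaving, and an arc entering, every nonempty proper subset $R$. Each selected arc thus costs at most $z(F)$, so $S$ is bottleneck. Since $S$ has at most $2n-2$ arcs, Theorem 1 completes step 2 in $O(n^2)$ time. □

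## 4 Conclusions

In Section 2 we showed that the $\lceil n/2\rceil$-th power of a strongly connected digraph is Hamiltonian by inserting ears into a cycle, each at a position supplied by the pigeonhole principle. In Section 3 this gave LaRusic's guarantee for nonnegative costs satisfying the $\tau$-triangle inequality, with a running time linear in the number of entries of the cost matrix.

The example after Theorem 1 shows that strong connectivity alone cannot give a smaller exponent. For connected Eulerian digraphs, however, Colón and Urschel prove that an exponent of order $\sqrt n\log^2 n$ suffices and that order $\sqrt n$ may be necessary [6]. It would be interesting to know whether an equally direct insertion argument can narrow that gap.
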